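\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}

\newtheorem{assum}{Assumption}
\newtheorem{problem}[assum]{Problem}
\newtheorem{remark}[assum]{Remark}
\newtheorem{theorem}[assum]{Theorem}
\newtheorem{coro}[assum]{Corollary}

\title{Sampled-data reachability with bounded sensitivity:\\ a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Meyer, Coogan and Arcak, which over-approximates the reachable set of a continuous-time system whose sensitivities are bounded over intervals of initial states and constant parameters.
We first show that each compensation term in the theorem is a rate multiplied by a distance, so that both ends of the over-approximation follow from a single use of the one-variable mean value theorem, summed over the coordinates.
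No auxiliary system, decomposition function or intermediate enclosure is needed.
We then recover as corollaries the known results for sign-stable sensitivities and for discrete-time systems with bounded Jacobians.
Finally, we compare the argument with the existing ones and illustrate it on a scalar example.
\end{abstract}

\begin{IEEEkeywords}
Reachability analysis, Uncertain systems.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec intro}
\IEEEPARstart{T}{he} reachable set of an uncertain system collects the states that the system may occupy at a given time.
This set can seldom be described exactly, and it is usually replaced by a larger one with a simpler shape.
Multi-dimensional intervals are a natural choice when many such sets have to be handled, as in the construction of finite abstractions (see e.g.~\cite{coogan2015}).

When no entry of the sensitivity matrix changes sign over the interval of initial states, an interval over-approximation is obtained by simulating the system from suitable vertices~\cite{xue2017}.
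Meyer, Coogan and Arcak~\cite[Theorem~8]{meyer2018} extended this method to sensitivities that are only bounded, by adding compensation terms to the simulated values.
Their result is implemented in the toolbox TIRA~\cite{meyer2019} and has been applied to neural networks~\cite{meyer2021}.
Its proof subtracts a linear map from the flow and invokes the sign-stable result for the difference.
The same linear offset underlies the decomposition functions in~\cite{yang2017,yang2019,khajenejad2021}.

Another route starts from the mean value form of interval analysis~\cite{moore1966,jaulin2001}.
The closest result of this kind is the cornered inclusion function of Jafarpour, Harapanahalli and Coogan~\cite[Propositions~1 and~2]{jafarpour2023}, which leads to the shortest earlier derivation that we know.
One proves an enclosure around one vertex, transfers it to two other vertices, keeps one end of each, and identifies these ends with the formula of~\cite{meyer2018}.

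This paper proves~\cite[Theorem~8]{meyer2018}, with its original assumptions and conclusion, without passing through any other over-approximation result.
The one observation is that each compensation term bounds how much a component of the successor can drop when one coordinate moves in a prescribed direction.
Varying one coordinate at a time is a classical device and is not ours: in interval analysis it goes back to Hansen~\cite{hansen1968}, and it is used in~\cite[Section~2.4.4]{jaulin2001} and~\cite[Proposition~2]{jafarpour2023}.

After the problem is stated in Section~\ref{sec prelim}, the paper has three parts.
1) Section~\ref{sec bounded} contains the theorem and its complete proof.
2) Section~\ref{sec cases} deduces the sign-stable and discrete-time results.
3) Section~\ref{sec comparison} lists the steps of the two earlier routes that are no longer needed.
An example in Section~\ref{sec example} then shows that the estimate in the proof can be arbitrarily close to an equality.

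%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem formulation}
\label{sec prelim}
We keep the setting and notation of~\cite{meyer2018}.
An interval $[\underline{x},\overline{x}]\subseteq\R^n$ is the product of the closed real intervals $[\underline{x}_j,\overline{x}_j]$.
The system under study is
\begin{equation}
\label{eq system}
\dot x=f(t,x,p),
\end{equation}
where $x\in\R^n$ is the state, $p\in\R^q$ is a constant uncertain parameter and $f$ is continuously differentiable.
Its solution with value $x_0$ at time $t_0$ is written $\Phi(t;t_0,x_0,p)$.

We fix a time $T\geq t_0$ and intervals $X_0=[\underline{x_0},\overline{x_0}]\subseteq\R^n$ and $P=[\underline{p},\overline{p}]\subseteq\R^q$ from which all solutions exist up to time $T$.
The reachable set is
\begin{equation*}
R(T;t_0,X_0,P)=\{\Phi(T;t_0,x_0,p)~|~x_0\in X_0,~p\in P\},
\end{equation*}
and the sensitivity matrices at time $T$ are
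\begin{gather*}
s^x(T;t_0,x_0,p)=\frac{\partial\Phi(T;t_0,x_0,p)}{\partial x_0}\in\R^{n\times n},\\
s^p(T;t_0,x_0,p)=\frac{\partial\Phi(T;t_0,x_0,p)}{\partial p}\in\R^{n\times q}.
\end{gather*}

\begin{problem}
\label{pb oa}
From bounds on $s^x$ and $s^p$ over $X_0\times P$, obtain an interval $\bar R(T;t_0,X_0,P)$ containing $R(T;t_0,X_0,P)$.
\end{problem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Reachability with bounded sensitivity}
\label{sec bounded}
In this section, we recall the solution to Problem~\ref{pb oa} given in~\cite{meyer2018} and prove it directly.
The sensitivity bounds may have any signs.

\begin{assum}
\label{assum bounded}
There are real numbers $\underline{s^x_{ij}}$, $\overline{s^x_{ij}}$, $\underline{s^p_{ik}}$, $\overline{s^p_{ik}}$, for $i,j\in\{1,\dots,n\}$ and $k\in\{1,\dots,q\}$, such that
\begin{gather*}
\underline{s^x_{ij}}\leq s^x_{ij}(T;t_0,x_0,p)\leq\overline{s^x_{ij}},\\
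\underline{s^p_{ik}}\leq s^p_{ik}(T;t_0,x_0,p)\leq\overline{s^p_{ik}}
\end{gather*}
at every $(x_0,p)\in X_0\times P$.
\end{assum}

Let $s^{x*}_{ij}$ and $s^{p*}_{ik}$ be the midpoints of these bounds.
For each $i$, their signs select opposite vertices $\underline{\xi}^i,\overline{\xi}^i$ of $X_0$, opposite vertices $\underline{\pi}^i,\overline{\pi}^i$ of $P$, and row vectors $c^i\in\R^n$ and $d^i\in\R^q$:
\begin{equation}
\label{eq def}
\begin{aligned}
(\underline{\xi}^i_j,\overline{\xi}^i_j,c^i_j)&=
\begin{cases}
(\underline{x_0}_j,\overline{x_0}_j,\min(0,\underline{s^x_{ij}}))&\text{if }s^{x*}_{ij}\geq0,\\
(\overline{x_0}_j,\underline{x_0}_j,\max(0,\overline{s^x_{ij}}))&\text{if }s^{x*}_{ij}<0,
\end{cases}\\
(\underline{\pi}^i_k,\overline{\pi}^i_k,d^i_k)&=
\begin{cases}
(\underline{p}_k,\overline{p}_k,\min(0,\underline{s^p_{ik}}))&\text{if }s^{p*}_{ik}\geq0,\\
(\overline{p}_k,\underline{p}_k,\max(0,\overline{s^p_{ik}}))&\text{if }s^{p*}_{ik}<0.
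\end{cases}
\end{aligned}
\end{equation}

\begin{theorem}[{\cite[Theorem~8]{meyer2018}}]
\label{th main}
If Assumption~\ref{assum bounded} holds, then $R(T;t_0,X_0,P)$ is contained in the interval whose components, for $i\in\{1,\dots,n\}$, are
\begin{multline*}
\bar R_i(T;t_0,X_0,P)=\\
[\Phi_i(T;t_0,\underline{\xi}^i,\underline{\pi}^i)-c^i(\underline{\xi}^i-\overline{\xi}^i)-d^i(\underline{\pi}^i-\overline{\pi}^i),\\
\Phi_i(T;t_0,\overline{\xi}^i,\overline{\pi}^i)+c^i(\underline{\xi}^i-\overline{\xi}^i)+d^i(\underline{\pi}^i-\overline{\pi}^i)].
\end{multline*}
\end{theorem}

States and parameters play the same role in this statement.
For a fixed $i$, we therefore write $z=[x_0;p]$, $Z=X_0\times P$, $g(z)=\Phi_i(T;t_0,x_0,p)$ and
\begin{equation*}
a=[\underline{\xi}^i;\underline{\pi}^i],\qquad b=[\overline{\xi}^i;\overline{\pi}^i],\qquad e=[c^i,d^i].
\end{equation*}
The theorem then says that, for all $z\in Z$,
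\begin{equation}
\label{eq goal}
g(a)-g(z)\leq e(a-b),\qquad g(z)-g(b)\leq e(a-b).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th main}]
By Assumption~\ref{assum bounded} and (\ref{eq def}), for each $j\in\{1,\dots,n+q\}$ one of the following holds on all of $Z$:
\begin{align*}
&a_j\leq b_j\quad\text{and}\quad e_j\leq\min(0,\partial g/\partial z_j),\\
&a_j\geq b_j\quad\text{and}\quad e_j\geq\max(0,\partial g/\partial z_j).
\end{align*}
Either way, if coordinate $j$ of a point of $Z$ moves toward $b_j$ while the others stay fixed, then $g$ drops at a rate of at most $|e_j|$ over a distance of at most $|a_j-b_j|$.
By the mean value theorem, it drops by at most
\begin{equation}
\label{eq drop}
|e_j|\,|a_j-b_j|=e_j(a_j-b_j).
\end{equation}
Since each $z_j$ lies between $a_j$ and $b_j$, one such move per coordinate leads within $Z$ from $a$ to $z$, and likewise from $z$ to $b$.
Summing (\ref{eq drop}) over $j$ gives both inequalities in (\ref{eq goal}).
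\end{proof}

\begin{remark}
\label{rmk regularity}
The mean value theorem is applied only to restrictions of $g$ to segments of $Z$ parallel to an axis (a move of length zero needs no estimate).
These restrictions are differentiable because the partial derivatives of $g$ exist at every point of $Z$.
The proof uses neither the continuity of these derivatives, nor the differentiability of $g$ as a function of several variables, nor the fact that $g$ comes from a differential equation.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sign-stable and discrete-time cases}
\label{sec cases}

\subsection{Sign-stable sensitivity}
The result of~\cite{xue2017}, which is the starting point of the proof in~\cite{meyer2018}, is now a consequence of Theorem~\ref{th main}.

\begin{coro}[{\cite{xue2017}, \cite[Lemma~3, Corollary~5]{meyer2018}}]
\label{coro stable}
Let Assumption~\ref{assum bounded} hold with each of the intervals $[\underline{s^x_{ij}},\overline{s^x_{ij}}]$ and $[\underline{s^p_{ik}},\overline{s^p_{ik}}]$ contained in $[0,+\infty)$ or in $(-\infty,0]$.
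Then the smallest interval containing $R(T;t_0,X_0,P)$ has components
\begin{equation*}
[\Phi_i(T;t_0,\underline{\xi}^i,\underline{\pi}^i),\Phi_i(T;t_0,\overline{\xi}^i,\overline{\pi}^i)],\quad i\in\{1,\dots,n\}.
\end{equation*}
\end{coro}
\begin{proof}
Here (\ref{eq def}) gives $c^i=0$ and $d^i=0$, so this interval contains the reachable set by Theorem~\ref{th main}.
It is the smallest one because both ends of each component are attained by reachable states.
\end{proof}

Since $f$ is continuously differentiable, so is $\Phi$ with respect to $(x_0,p)$~\cite[Chapter~V]{hartman1964}.
If no entry of the sensitivities changes sign on the compact set $X_0\times P$, the minimum and maximum of each entry thus provide the bounds required in Corollary~\ref{coro stable}.

\subsection{Discrete-time systems}
Consider now a system $x^+=F(t,x,p)$ at a fixed time $t$.

\begin{coro}[{\cite[Corollary~10]{meyer2018}}]
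\label{coro discrete}
Suppose that the partial derivatives of $F(t,\cdot,\cdot)$ exist and are bounded on $X_0\times P$, and use their bounds in (\ref{eq def}).
Then $F(t,X_0,P)$ is contained in the interval of Theorem~\ref{th main} with $F(t,\cdot,\cdot)$ in place of $\Phi(T;t_0,\cdot,\cdot)$.
\end{coro}
\begin{proof}
By Remark~\ref{rmk regularity}, the proof of Theorem~\ref{th main} applies to $g=F_i(t,\cdot,\cdot)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with existing proofs}
\label{sec comparison}
We describe the two earlier routes to (\ref{eq goal}) in the notation of Section~\ref{sec bounded}, including the results on which they rely.
Nothing in this section is used in the proofs above.

\subsection{Mixed-monotonicity}
The proof in~\cite{meyer2018} consists of the following steps.
\begin{enumerate}
\item Quote from~\cite{xue2017} that a function with sign-stable partial derivatives attains its extrema on $Z$ at two vertices determined by these signs.
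\item Introduce an auxiliary system, with successor $\hat g(z)=g(z)-ez$, and check that it is sign-stable.
\item Check that its two vertices are $a$ and $b$.
\item Apply the first step to $\hat g$, which yields bounds on $g(z)$ that still depend on $z$.
\item Remove this dependence by showing that $eb\leq ez\leq ea$.
\end{enumerate}
The natural proof of step~1 is the argument of Section~\ref{sec bounded} with $e=0$.
That argument only needs the additional line (\ref{eq drop}) to handle every $e$, and steps~2--5 then disappear.

The approach of~\cite[Theorem~2]{yang2019} places the linear offset in a decomposition function with twice as many variables as $g$, and checks the signs of its partial derivatives.
Passing from these signs to monotonicity is again the argument with $e=0$, so the same comparison applies.

\subsection{Interval analysis}
Let $g$ be continuously differentiable, with gradient in $[\underline{J},\overline{J}]$ on $Z=[\underline{z},\overline{z}]$.
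The cornered inclusion function of~\cite[Proposition~1]{jafarpour2023} states that, for all $z\in Z$,
\begin{equation}
\label{eq cornered}
\min(0,\underline{J})(\overline{z}-\underline{z})\leq g(z)-g(\underline{z})\leq\max(0,\overline{J})(\overline{z}-\underline{z}),
\end{equation}
where $\min$ and $\max$ act entrywise.
Theorem~\ref{th main} can be obtained along these lines as follows, the first two steps being the proof of (\ref{eq cornered}) in~\cite{jafarpour2023}.
\begin{enumerate}
\item Write $g(z)-g(\underline{z})$ as an integral of the gradient along the segment from $\underline{z}$ to $z$.
\item Insert the gradient bounds and split them into positive and negative parts to reach (\ref{eq cornered}).
\item Extend (\ref{eq cornered}) to the other vertices~\cite[Remark~1]{jafarpour2023}.
\item Keep the lower end of the enclosure at $a$ and the upper end of the enclosure at $b$, and match each with the two cases of (\ref{eq def}).
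\end{enumerate}
The variant in~\cite[Proposition~2]{jafarpour2023} carries out steps~1 and~2 one coordinate at a time in order to use smaller gradient bounds, and it still needs steps~3 and~4.
The mean value form $g(Z)\subseteq g(v)+[\underline{J},\overline{J}](Z-v)$ with an arbitrary center $v\in Z$ (see e.g.~\cite[Proposition~5]{harapanahalli2024}) replaces steps~2 and~3 by the evaluation of interval products at $v=a$ and at $v=b$.

These derivations are elementary too, and they share the mean value principle with ours.
They differ in expanding $g$ outward from $a$ and outward from $b$, that is, in opposite directions, which produces two enclosures to be evaluated.
In Section~\ref{sec bounded}, every move goes toward $b$.
The cases of (\ref{eq def}) are thus read only once, and the scalar estimate (\ref{eq drop}), which is already a term of the final formula, serves for both ends.
No expansion formula, change of vertex or final identification remains.

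%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example}
\label{sec example}
For an integer $m\geq2$, consider the scalar system
\begin{equation*}
\dot x=-p+\frac{3}{m}p^m
\end{equation*}
with $t_0=0$, $T=1$ and $X_0=P=[0,1]$.
Its successor is $g(x_0,p)=x_0-p+3p^m/m$.
Hence $s^x=1$, while $s^p=-1+3p^{m-1}$ has range $[-1,2]$.
With these exact bounds, (\ref{eq def}) gives $a=[0;0]$, $b=[1;1]$ and $e=[0,-1]$.
The compensation is $e(a-b)=1$, and Theorem~\ref{th main} returns $[-1,1+3/m]$.

The move from $a$ to $[0;1]$ and the move from $[1;0]$ to $b$ both lower $g$ by $1-3/m$, which tends to the bound $1$ in (\ref{eq drop}) as $m$ grows.
Thus, even with exact sensitivity bounds, the right-hand side of neither inequality in (\ref{eq goal}) can be multiplied by a universal constant smaller than $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec conclu}
This paper proves the over-approximation theorem of~\cite{meyer2018} for systems with bounded sensitivity by adding up one scalar estimate per coordinate.
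The proof explains each compensation term as a rate multiplied by a distance, and it turns the sign-stable result from a prerequisite into a corollary.
The over-approximation itself is unchanged.
In particular, its use still requires valid sensitivity bounds, whose computation is discussed in~\cite{meyer2018,meyer2019}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
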